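\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newenvironment{Proof}[1][Proof]{\par\noindent\textbf{#1: }}{\hspace{\stretch{1}}$\square$\par\medskip}
\newcommand{\ZZ}{\mathbb{Z}}

\title{On the Time to Share a File\\ under Complementary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under complementary preferences, a peer ranks its partners by the number of missing chunks they can supply. These preferences are acyclic, so stable configurations exist. We ask how fast they spread a file. There are $n$ peers, any two of which can communicate, and $k$ chunks. In each round the peers form a stable matching and mates exchange all their chunks.

For $k\le 2^n$, we show that every run ends within $\sqrt{8n\log_2k}+\log_2n+3$ rounds. For $\sqrt n\le k\le n^{O(1)}$ and adversarially broken ties, this is tight up to logarithmic factors. If ties are broken by content alone, the answer depends on the arithmetic of $n$. A swarm of $2^r$ peers always finishes within $r$ rounds. For every large odd $n$, on the other hand, there is an instance, with exponentially many chunks, that needs $\Omega((n/\log n)^{1/3})$ rounds however ties are broken.

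\medskip\noindent\textbf{Key-words:} P2P networks, stable matchings, complementary preferences, gossip
\end{abstract}

\section{Introduction}

Peers in a file-sharing network choose their own partners, and matching theory predicts the outcome of their choices. Lebedev, Mathieu, Viennot, Gai, Reynier and de Montgolfier~\cite{LMV} singled out three kinds of preferences for which the prediction is simple: global, symmetric and complementary. The last kind is special because acting on it changes it. Two peers pair up because each has what the other lacks, and once they have traded, neither is of use to the other. The network therefore passes through a sequence of stable configurations, each of which creates the preferences behind the next.

How long is this sequence? A coordinator can give the whole file to $n$ peers in about $\log n$ rounds of pairwise exchanges. (Logarithms are in base 2.) One might expect as much from peers that always seek the most informative partner. We show that the worst case is exponentially longer.

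Throughout, any two peers can communicate, quotas are equal to one, and mates exchange everything they hold. For a file of $k$ chunks we prove the following.
\begin{itemize}
\item If $k\le2^n$, every run ends within $\sqrt{8n\log k}+\log n+3$ rounds.
\item With at most $\sqrt n$ chunks and adversarial tie-breaking, a run can last $\Omega(\sqrt n/\log^{7/2}n)$ rounds. The worst-case exponent for files of polynomial size is thus exactly $1/2$.
\item If $n$ is a power of two and ties are broken by content, $\log n$ rounds always suffice.
\item If $n$ is odd and $k$ may be exponentially large, no tie-breaking rule guarantees $o((n/\log n)^{1/3})$ rounds.
\end{itemize}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} defines the process. The upper bound is proved in Section~\ref{sec:upper} and the nearly matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:ties} treats tie-breaking by content and the role of parity.

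\section{Background: matching and gossip}
\label{sec:background}

An acyclic preference instance has a unique stable configuration, which the peers reach by local initiatives~\cite{LMV}. Such instances are exactly those given by symmetric marks on pairs~\cite{GLM}; see also~\cite{ALMO}. The speed of the initiatives for fixed preferences is studied in~\cite{LMV,Mat}. Both~\cite{LMV} and~\cite{GLM} observe that complementary preferences move during a download. The question raised in~\cite{GLM} is whether the network can keep up with its stable configuration. We assume that it can, and study what the download gains from it. Cuevas et al.~\cite{CLY} also recompute a stable matching as a download progresses, in a performance model that treats each peer's chunks as a random subset of the file.

Rounds of complete pairwise exchanges form the telephone model of gossip. When each peer starts with its own chunk, the optimal schedule takes $\lceil\log n\rceil$ rounds for even $n$ and one more for odd $n$~\cite{Kno}. Weighted matchings have been used as a heuristic to build schedules~\cite{BS}. The cost of requiring reciprocity is studied in~\cite{GS} for transfers of single chunks, and in~\cite{AKV} for complete exchanges. To our knowledge, the worst-case duration has not been studied when every round must be stable.

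We borrow four ideas. Lemma~\ref{lem:holders} rests on the classical fact that $h$ gossips can make only $O(h^2)$ informative calls (see~\cite{BDF}). The groups of Section~\ref{sec:lower} run a variant of the binomial pipeline for broadcasting many chunks (see~\cite{GS}). The proof of Theorem~\ref{thm:power} is the divisibility argument familiar from puzzles in which one pile is doubled at the expense of another. The last step in the proof of Theorem~\ref{thm:odd} is a form of Kreps's representation of monotone orders on sets~\cite{Kre}.

\section{Swarms as sequences of matching instances}
\label{sec:model}

A \emph{swarm} consists of $n$ peers and a file $F$ of $k$ chunks. Peer $p$ holds a set $S_p\subseteq F$, and every chunk has at least one holder. A peer is \emph{complete} if $S_p=F$. The pair $\{p,q\}$ is \emph{acceptable} if $S_p\ne S_q$.

Peer $p$ values $q$ at $|S_q\setminus S_p|=|S_p\cup S_q|-|S_p|$. It therefore ranks its partners by the symmetric \emph{mark} $|S_p\cup S_q|$. A \emph{configuration} is a set of disjoint acceptable pairs. An acceptable pair \emph{blocks} it if each of the two peers is single or belongs to a pair of strictly smaller mark. A configuration with no blocking pair is \emph{stable}.

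This agrees with~\cite{LMV}, where preferences are strict. A total order on the acceptable pairs that refines the marks defines an acyclic instance, whose stable configuration is stable in our sense. Conversely, any stable configuration is obtained in this way, by putting its pairs first among those of equal mark.

In a \emph{round}, a stable configuration is formed, and any two mates $p,q$ replace their sets with $S_p\cup S_q$. Round $t$ leads from time $t$ to time $t+1$. A \emph{run} is a sequence of rounds that starts at time $0$ and ends when all peers are complete. Let $T(n,k)$ be the greatest length of a run, over all swarms with $n$ peers and $k$ chunks.

Two consequences of stability will be used. First, all single peers hold the same set. Second, for every acceptable pair $\{p,q\}$, one of $p,q$ ends the round with at least $|S_p\cup S_q|$ chunks.

The first property alone allows runs of linear length. Place an even number of peers on a cycle, give each its own chunk, and alternate the two perfect matchings of the cycle. All the pairs are acceptable, and the process takes $n/2$ rounds.

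\section{Completion result}
\label{sec:upper}

\begin{thm}\label{thm:upper}
If $k\le2^n$, then $T(n,k)\le\sqrt{8n\log k}+\log n+3$.
\end{thm}

A chunk can stay rare while its holders trade among themselves. The next lemma limits this: a small set of peers soon runs out of things to trade.

\begin{lem}\label{lem:holders}
Suppose that a chunk $x$ has $h$ holders at time $t$, and that a single peer held $x$ in exactly $i$ of the first $t$ rounds. Then $t\le4h+i$.
\end{lem}

\begin{Proof}
For a holder $q$ of $x$, let $E_q$ be its set at the first time it holds $x$. The set of any holder is always a union of sets $E_q$ of current holders. This is clear when two holders meet, and when a holder meets a non-holder $q$, both leave with $E_q$.

Let $\Psi$ count the ordered pairs $(p,q)$ of holders, possibly equal, with $E_q\subseteq S_p$. It never decreases, and it is at most the square of the number of holders. Every exchange that involves a holder increases it. Indeed, either the exchange creates a holder, or it joins two holders with different sets, and one of them acquires some $E_q$ that it did not contain.

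Consider the $t-i$ rounds in which all holders have a mate. Let $\eta_j\ge1$ be the number of holders after the $j$th of them. Exactly $\eta_j/2$ pairs involve a holder in that round, so
\[
\eta_j^2\ge(\eta_1+\dots+\eta_j)/2 .
\]
We deduce $\eta_j\ge j/4$ by induction. The inequality gives
\[
\eta_j\Bigl(\eta_j-\frac12\Bigr)\ge\frac{j(j-1)}{16}\ge\frac j4\Bigl(\frac j4-\frac12\Bigr),
\]
and $y(y-1/2)$ is increasing for $y\ge1/4$. Hence $h\ge(t-i)/4$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
Let $D_t$ be the least number of chunks that a peer misses at time $t$, and let $p$ attain it. Give every peer weight $4$. For each of the first $t$ rounds that has a single peer, add $1$ to the weight of one such peer. The total weight is at most $4n+t$.

The single peers of a round hold the same set, so by Lemma~\ref{lem:holders} the holders of each chunk weigh at least $t$. Averaging over the chunks that $p$ misses, we find a peer $q$ with $|S_q\setminus S_p|\ge tD_t/(4n+t)$. By stability, for $t\le4n$,
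\[
D_{t+1}\le\frac{D_t}{1+t/(4n)}\le 2^{-t/(4n)}D_t .
\]
Take $t=\lceil\sqrt{8n\log k}\,\rceil+1\le3n+1$. Since $D_0<k$, we get $D_t<k\,2^{-t(t-1)/(8n)}\le1$. Some peer is thus complete.

Consider any later round. If all complete peers have a mate, their number doubles. If one is single, stability forces every incomplete peer into a pair of mark $k$, and the run ends. So $\lceil\log n\rceil$ more rounds suffice.
\end{Proof}

\section{Slow swarms}
\label{sec:lower}

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that $T(n,k)\ge c\sqrt n/\log^{7/2}n$ for all large $n$ and all $k\ge\sqrt n$.
\end{thm}

\begin{cor}
For $\sqrt n\le k\le n^{O(1)}$, $T(n,k)$ equals $\sqrt n$ up to logarithmic factors.
\end{cor}

The swarm is divided into groups, each of which hides a rare chunk. In every round, a member of a group owns one half of the current block of the file, and the exact other half is found only in the same group. This keeps the groups apart. The halves must themselves be made from rare chunks, so from time to time a few groups are dissolved to make halves for the others. We describe the groups, then their supply, and finally check stability.

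\paragraph{Parameters.}
Let $d$ be a large integer, and let $m$ be the power of two with $2d\le m<4d$. Put
\[
2^\ell=2m,\qquad R=\Bigl\lfloor\frac{2^d}{64dm^2}\Bigr\rfloor,\qquad \Lambda=4Rdm .
\]
Then $2\le\ell<d$, $R\ge1$ and $8m\Lambda<2^d$. We schedule $R$ \emph{phases} of $\ell$ rounds, which start at the multiples of $\ell$.

The file consists of one special chunk and of \emph{blocks} $X_0,\dots,X_{R\ell+d}$, each a copy of $\{1,\dots,m\}$. We write $X_{<t}$ and $X_{\le t}$ for unions of initial blocks. A \emph{key} is a subset $A$ of $\{1,\dots,m\}$ of size $m/2$ that contains $1$. There are at least $2^{m/2-1}\ge2^{d-1}$ keys. Let $A_t$ be the copy of $A$ in $X_t$, and let $\bar A_t=X_t\setminus A_t$. Two halves that come from different keys never cover $X_t$.

\paragraph{Groups.}
A \emph{group} has its own key $A$ and a chunk $x$, its \emph{tag}. It has \emph{profile} $u=(u_1,\dots,u_d)$ at time $t$ if it consists, for each $i$, of $mu_i$ peers of each of the two types
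\[
A_t\cup\bar A_{t+i}\qquad\text{and}\qquad\bar A_t\cup A_{t+i}.
\]
We write $|u|=\sum_iu_i$. A \emph{full member} holds exactly its type, $X_{<t}$ and $x$. At the start of a phase, up to half of the members may be \emph{recruits}, which hold only their type and a subset of $X_{<t}$. A group performs rounds of two kinds.

An \emph{ordinary round} requires $u_1=u_2+\dots+u_d$. The peers of type $A_t\cup\bar A_{t+1}$ are paired with those of types $\bar A_t\cup A_{t+i}$, $i\ge2$. The peers of type $\bar A_t\cup A_{t+1}$ are paired with those of types $A_t\cup\bar A_{t+i}$, $i\ge2$. The new profile is $(2u_2,\dots,2u_d,0)$.

A \emph{closing round} requires $u=(u_1,0,\dots,0)$. The two types are paired with each other. Every member then holds $X_{\le t+1}\cup\{x\}$, and the group ceases to exist.

For each $i$, the two types will have equally many recruits. So each of the above pairings is an arbitrary bijection between two sets in whose union at most half of the peers are recruits. We choose it so that no two recruits are paired. Every member then gets $X_{<t}$ and $x$, as the descriptions require.

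For $v=(v_1,\dots,v_{d-\ell})$, define
\[
\Phi(v)=\bigl(2^{\ell-1}|v|,\dots,2|v|,\,|v|,\;v_1,\dots,v_{d-\ell}\bigr),\qquad\text{so that } |\Phi(v)|=2m|v|.
\]
A group of profile $\Phi(v)$ can perform $\ell$ ordinary rounds in a row. Its profile is then $2mv$, padded with zeros.

A \emph{family} is a set of $2m$ groups that always have the same profile. One family, the \emph{reservoir}, never closes, and all its tags are the special chunk. The other families are \emph{temporary}. Exactly $d$ of them close in the first round of each phase. There are $2m(Rd+1)\le\Lambda$ groups in all, so there are enough keys.

\paragraph{Profiles.}
We define the profiles backwards in time. At time $R\ell$ only the reservoir exists, with $u_i=6\Lambda2^{d-i}$. For $t=R\ell,(R-1)\ell,\dots,\ell$, do the following.
\begin{enumerate}
\item For each family that exists at time $t$, write its profile as $u=2mv+e$. Here $v_i=0$ for $i>d-\ell$, and for $i\le d-\ell$,
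\[
v_i=\Bigl\lfloor\frac{u_i-\Lambda}{2m}\Bigr\rfloor\ \text{ for the reservoir},\qquad
v_i=\Bigl\lfloor\frac{u_i}{2m}\Bigr\rfloor\ \text{ otherwise}.
\]
Give this family the profile $\Phi(v)$ at time $t-\ell$. The vector $e$ counts its recruits at time $t$.
\item For $1\le i\le d$, let $E_i$ be the sum of $e_i$ over these families. Create a temporary family $\mathcal F(t,i)$ that has profile $(E_i,0,\dots,0)$ at time $t-\ell$ and closes in round $t-\ell$. The tags of its groups are the $2m$ chunks of $X_t\cup X_{t+i}$.
\end{enumerate}

\begin{lem}\label{lem:profiles}
All the vectors $v$ and $e$ are nonnegative, and $|e|\le|u|/2$ at every step.
\end{lem}

\begin{Proof}
A backward step lowers $|u|$ by $|e|$. For the reservoir we show by induction that
\begin{equation}\label{eq:res}
3\Lambda2^d\le|u|\le6\Lambda2^d,\qquad 3\Lambda2^{d-i}-2\Lambda\le u_i\le6\Lambda2^{d-i}.
\end{equation}
These bounds give $u_i\ge\Lambda$, hence $v\ge0$ and $\Lambda\le e_i\le6m\Lambda$ for all $i$. Over at most $R$ steps, $|u|$ falls from $6\Lambda(2^d-1)$ by at most $6Rdm\Lambda=\frac32\Lambda^2$. As $8m\Lambda<2^d$, the bounds on $|u|$ persist, and $|e|\le|u|/2$. For $i\le\ell$, entry $i$ of $\Phi(v)$ is $2^{-i}|\Phi(v)|$, which satisfies~\eqref{eq:res}. So does entry $\ell+i$, because
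\[
6\Lambda2^{d-i-\ell}\ge v_i\ge\frac{3\Lambda2^{d-i}-3\Lambda}{2^\ell}-1\ge3\Lambda2^{d-i-\ell}-2\Lambda .
\]

For a temporary family, $v$ and $e$ are clearly nonnegative. We maintain $|u|<2^d$ and $u_i<2^{d+1-i}$. A backward step preserves these bounds, by the same description of the entries of $\Phi(v)$. They imply $u_i<2m$ for $i>d-\ell$, so $e_i<2m$ for all $i$. Consequently
\[
\Lambda\le E_i\le6m\Lambda+2Rdm<2^d ,
\]
and new families satisfy the bounds too. Finally, a temporary family is created with $|u|\ge\Lambda$ and undergoes at most $R-1$ backward steps. So it always has $|u|\ge\Lambda-2(R-1)dm\ge4dm\ge2|e|$.
\end{Proof}

By backward induction, the types of a group that closes in round $s$ involve only blocks of index at most $s+1$. Its tag lies in a block of index at least $s+\ell\ge s+2$. Thus a tag belongs neither to a type of its group nor, while the group exists, to $X_{\le t}$.

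\paragraph{Supply.}
We now run time forwards. At time $0$ all groups exist and all members are full. After the closing round $t-\ell$, the peers of $\mathcal F(t,i)$ become \emph{workers}. Each holds $X_{\le t-\ell+1}$ and one more chunk. Every chunk of $X_t\cup X_{t+i}$ occurs in this way $2mE_i$ times.

A \emph{batch} is a set of $m$ workers with distinct extra chunks. Arrange it as a hypercube of dimension $\ell-1$, and pair it along a new dimension in each of the remaining $\ell-1$ rounds of the phase. Mates always have disjoint extra chunks. At time $t$, each worker of the batch holds all $m$ of them.

A group with key $A$ needs $e_i$ batches that make $A_t\cup\bar A_{t+i}$ and $e_i$ batches that make $\bar A_t\cup A_{t+i}$. Whatever the key, these use $e_i$ workers for each chunk of $X_t\cup X_{t+i}$. Summed over all groups, the demand is $2mE_i$ workers per chunk, which is exactly the supply. So the workers can be split into batches that become the required recruits at time $t$, with nobody left over. Lemma~\ref{lem:profiles} ensures that recruits make up at most half of each group.

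\medskip
\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
We check that the configuration scheduled in round $t$ is stable. Every peer has a mate with a different set. The union of two mates in a group consists of $X_{\le t}$, two disjoint half-blocks and the tag. Its size is
\[
\mu=(t+1)m+m+1 .
\]
No two members of one group have a larger union. Two members of different groups miss a chunk of $X_t$, so their mark is at most $((t+1)m-1)+m+2=\mu$. A worker has at most $m/2$ chunks outside $X_{\le t}$, so its mark with a member is also at most $\mu$. Hence no member of a group is in a blocking pair.

All workers hold a common set and equally many extra chunks. A scheduled pair of workers has disjoint extra chunks, so no pair of workers has a larger mark. The configuration is therefore stable.

At time $R\ell$ nobody is complete, and every chunk has a holder, so it had one from the start. All peers are then in the reservoir, so they number at most $4m^2\cdot6\Lambda2^d<12d\,4^d$.

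Given $n$, take the largest $d$ with $12d\,4^d\le n$. Add empty peers to reach $n$. They stay single and block nothing, since they offer nothing and all other peers have mates. The file has $m(R\ell+d+1)+1\le\sqrt n$ chunks for large $n$. Add chunks held by everybody to reach $k$. As $2^d=\Theta(\sqrt{n/\log n})$, the run lasts at least $R=\Omega(2^d/d^3)=\Omega(\sqrt n/\log^{7/2}n)$ rounds.
\end{Proof}

In this schedule both mates always gain a chunk, so the delay is not caused by one-sided gifts.

\section{Tie-breaking and parity}
\label{sec:ties}

The previous construction chooses freely among pairs of equal mark. We now remove that freedom. Ties are \emph{broken by content} if the peers compare pairs $\{p,q\}$ through a common total order on the pairs of sets $\{S_p,S_q\}$ that refines the marks. Peers with the same set are then interchangeable, and we call them a \emph{class}.

Stable configurations now have a greedy description. Among the classes that still have unassigned peers, take the best pair, and match its two classes until one is exhausted. Repeat while two classes remain. Each step is forced. Otherwise each of the two classes would contain an unassigned peer not matched into the other, and these two peers would block.

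\begin{thm}\label{thm:power}
If $n=2^r$ and ties are broken by content, every run ends within $r$ rounds.
\end{thm}

\begin{Proof}
We show that at time $t\le r$ all class sizes are multiples of $2^t$. Suppose this holds for some $t<r$. Every greedy step then forms a multiple of $2^t$ pairs, and so produces a multiple of $2^{t+1}$ peers with the same set. The single peers also share a set. Their number is a multiple of $2^{t+1}$, because $n$ is. At time $r$ there is one class, which must hold $F$.
\end{Proof}

This is optimal whenever some chunk starts with one holder. It also gives a design rule for arbitrary $n$, at the price of a second connection.

\begin{cor}\label{cor:pad}
Let $r=\lceil\log n\rceil$, and let $2^r-n$ of the peers each run a second identity with a separate set of chunks. If ties are broken by content, every run ends within $r$ rounds.
\end{cor}

The padding cannot be dropped. One extra peer is enough to destroy the guarantee.

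\begin{thm}\label{thm:odd}
For every large odd $n$, there is a swarm with $n$ peers and at most $2^{n^2}$ chunks in which every run lasts $\Omega((n/\log n)^{1/3})$ rounds.
\end{thm}

Former mates hold the same set, and the greedy rule normally sends them to the same class. A lone peer that is served early separates two such twins. The remaining twin separates the next two, and the effect travels through the swarm. We steer it so that information spreads like a slowly growing polygon.

\paragraph{Polygons.}
Let $0\le b_1<\dots<b_h$ be integers, and put $a_t=(1,b_t)\in\ZZ^2$. Let $P_t$ be the set of subset sums of $a_1,\dots,a_t$, with $P_{-1}=P_0=\{0\}$. Put $\sigma_j=a_1+\dots+a_j$.

\begin{lem}\label{lem:polygon}
Let $1\le t<h$ and $\tau_j=\sigma_{t+1}-\sigma_j$.
\begin{enumerate}
\item[(i)] The only translate of $P_t$ that contains both $y$ and $y+\sigma_t$ is $y+P_t$.
\item[(ii)] Suppose that $\sigma_0,\dots,\sigma_t,\tau_0,\dots,\tau_t$ are split into two parts, each contained in a translate of $P_t$. Then the $\sigma_j$ form one part and the $\tau_j$ the other.
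\end{enumerate}
\end{lem}

\begin{Proof}
The only points of $P_t$ whose first coordinates differ by $t$ are $0$ and $\sigma_t$. This gives (i). For $1\le s\le t$, consider the linear form $(y_1,y_2)\mapsto y_2-b_sy_1$. On $P_{t+1}$ it is smallest at $\sigma_{s-1},\sigma_s$ and largest at $\tau_{s-1},\tau_s$. The difference between these values exceeds its range on $P_t$ by $b_{t+1}-b_s>0$. So $\sigma_{s-1},\sigma_s$ lie in one part and $\tau_{s-1},\tau_s$ in the other. Varying $s$ gives (ii).
\end{Proof}

Write $n=2(N_1+N_2+N_3)+9$ with $N_i\ge n/7$. Let $h=\lfloor\varepsilon(n/\log n)^{1/3}\rfloor$ for a small constant $\varepsilon>0$, and let $H=\lfloor n/(50h)\rfloor$. By Chebyshev's estimates, $[H,2H]$ contains $\Omega(H/\log n)$ primes. At most three of them divide $N_1N_2N_3$, since $H^2>n$. Cut $[H,2H]$ into $3h$ equal intervals. If $\varepsilon$ is small enough, one of them contains $h$ of the other primes. Call these $M+b_1<\dots<M+b_h$, with $b_1=0$, and put $B=\sum_tb_t$. Then $2B<M$ and $(2h+1)M\le N_i$.

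Let $G_i=\ZZ/N_i\ZZ$. The homomorphism $(y_1,y_2)\mapsto My_1+y_2$ from $\ZZ^2$ to $G_i$ is injective on the box $[-h,h]\times[-B,B]$, and it sends each $a_t$ to a generator. We use the same names for points and their images. The box contains $P_h-P_h$. Hence, if points of $P_h$ lie in one translate of $P_t$ in $G_i$, they lie in one translate in $\ZZ^2$, which maps onto it. So Lemma~\ref{lem:polygon} also holds in $G_i$.

\paragraph{The schedule.}
For now, peers hold sets of \emph{labels} from the disjoint union of $G_1,G_2,G_3$. Chunks will be defined at the end. \emph{Ring} $i$ consists of classes $C_i(x)$, $x\in G_i$, of two peers each. Four more classes $W,Y,Z,L$ have $4,2,2,1$ peers. At time $0$, $C_i(x)$ holds $\{x\}$ if $x\ne0$, and each of the other seven classes holds the three zeros.

In round $t<h$, put $a=a_{t+1}$. The following \emph{meetings} take place, in this order. Each forms one pair, except the first, which forms two. The \emph{result} of a meeting is the union of its two label sets.
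\begin{center}
\begin{tabular}{ll}
Meeting & Class at time $t+1$\\\hline
$Z$, $W$ & $W$\\
$L$, $C_1(a)$ & $C_1(0)$\\
$C_1(x)$, $C_1(x+a)$ for $x=a,2a,\dots,-a$ & $C_1(x)$\\
$C_1(0)$, $C_2(0)$ & $Y$\\
$C_2(x)$, $C_2(x+a)$ for $x=-a,-2a,\dots,a$ & $C_2(x)$\\
$W$, $C_2(a)$ & $C_2(0)$\\
$W$, $C_3(a)$ & $C_3(0)$\\
$C_3(x)$, $C_3(x+a)$ for $x=a,2a,\dots,-a$ & $C_3(x)$\\
$C_3(0)$, $Y$ & $Z$\\\hline
\end{tabular}
\end{center}
The remaining peer of $Y$ is single and becomes $L$. Every meeting exhausts one of its classes, as a greedy step does. A class is \emph{available} at a meeting if the earlier meetings of the round have not exhausted it.

Induction on the table gives three facts at time $t$.
\begin{enumerate}
\item[(F1)] The classes $C_i(0),W,Y,Z,L$ hold the three zeros.
\item[(F2)] The labels from $G_i$ held by $C_i(x)$ lie in $x+P_t$. Those held by a class outside ring $i$ lie in $P_{t-1}$.
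\item[(F3)] For $0\le j\le t$, $C_i(x)$ holds $x+\sigma_t-\sigma_j$. If $x\ne0$, it also holds $x+\sigma_j$.
\end{enumerate}
For (F2), note that $C_i(0)$ is the only class of ring $i$ that contributes to a new class outside that ring. For (F3), the new $C_i(x)$ always contains the old $C_i(x+a)$. It also contains the old $C_i(x)$ if $x\ne0$, and it holds $0$ if $x=0$.

For $t\ge4$ and $0\le j\le3$, let $\alpha_j,\beta_j,\gamma_j$ be the copies of $a_{t-j}$ in $G_1,G_2,G_3$. By (F2) and (F3), in any round the class $C_i(a)$ holds the label $a_s$ of $G_i$ if and only if $a_s=a$. So this label leaves the classes $C_i(x)$, $x\neq0$, only once, when it enters $C_i(0)$ at time $s$. Following it through the table for three more rounds gives all its holders outside its own ring:
\begin{center}
\begin{tabular}{l|cccc}
 & $j=0$ & $j=1$ & $j=2$ & $j=3$\\\hline
$\alpha_j$ & none & $Y$ & $Z,L$ & $W$\\
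$\beta_j$ & none & $Y$ & $Z,L$ & $W,C_1(0)$\\
$\gamma_j$ & none & $Z$ & $W$ & $W,C_2(0)$
\end{tabular}
\end{center}

Two classes \emph{cover} a meeting if the union of their label sets contains its result.

\begin{lem}\label{lem:cover}
Let $4\le t<h$. The result of a meeting of round $t$ strictly contains both of its label sets, and no other pair of available classes covers the meeting. Moreover, no two classes at time $t$ cover a meeting of a later round.
\end{lem}

\begin{Proof}
We first examine the covers among all classes at time $t$, available or not.

\emph{(a) The meeting of $C_i(x)$ and $C_i(x+a)$, $x\ne0$.} By (F3), its result contains $x+\sigma_j$ and $x+\tau_j$ for $0\le j\le t$. By (F2) and Lemma~\ref{lem:polygon}(ii), one class of a cover holds $x$ and $x+\sigma_t$, and the other holds $x+a$ and $x+a+\sigma_t$. No two points of $P_{t-1}$ differ by $\sigma_t$, so both classes are in ring $i$. By Lemma~\ref{lem:polygon}(i), they are $C_i(x)$ and $C_i(x+a)$.

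\emph{(b) The meeting of $Z$ and $W$.} Its result contains $\alpha_2,\beta_2,\gamma_1$ from $Z$ and $\alpha_3,\beta_3,\gamma_2$ from $W$. Neither class holds more of these six labels. A class of ring 1 holds at most $\alpha_2,\alpha_3,\beta_3$, and any other class holds at most two. A cover needs two disjoint triples, so it is $\{Z,W\}$.

\emph{(c) The meeting of $C_i(a)$ with $L$ or $W$.} Its result contains the labels $a$ and $a+\sigma_t$ of $G_i$, which occur only in ring $i$. It also contains a label absent from ring $i$, namely $\beta_2$ if $i=1$ and $\alpha_3$ otherwise. So exactly one class of a cover is in ring $i$, and it is $C_i(a)$ by Lemma~\ref{lem:polygon}(i). If $i\ne1$, the other class must supply $\alpha_3$ and $\gamma_2$, so it is $W$. If $i=1$, it must supply $\alpha_2$, so it is $L$ or $Z$. At that meeting $Z$ is already exhausted.

\emph{(d) The meeting of $C_1(0)$ and $C_2(0)$.} Its result contains $\alpha_0$ and $\beta_0$, so a cover has a class in ring 1 and a class in ring 2. It also contains $\gamma_3$, so the latter class is $C_2(0)$. The only available class of ring 1 is $C_1(0)$.

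\emph{(e) The meeting of $C_3(0)$ and $Y$.} No other class is available.

This proves uniqueness among available pairs. In cases (a)--(d), no cover contains $Y$, so neither class of the meeting contains the result by itself. In case (e), of the two classes only $C_3(0)$ holds $\gamma_0$ and only $Y$ holds $\alpha_1$. This proves strictness.

Finally, suppose that two classes at time $t$ cover a meeting of round $t+1$. That meeting involves a class $K$ at time $t+1$ that is $W$, $C_2(0)$, $C_3(0)$, or $C_i(x)$ with $x\ne0$. By (a)--(c), the meeting that produced $K$ has only one cover. So the union of our two classes is exactly the label set of $K$. This contradicts strictness in round $t+1$. A meeting of a still later round is not covered either, because its result contains a result of round $t+1$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:odd}]
Rank the meetings of rounds $4,\dots,h-1$ from $1$ to $\rho$. Later rounds get higher ranks, and within a round earlier meetings get higher ranks. For a label set $U$, let $g(U)$ be the highest rank of a meeting whose result is contained in $U$, or $0$ if there is none. The function $g$ is monotone.

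At each meeting, the scheduled pair has a union of strictly larger $g$ than any other available pair. Indeed, such a pair was available and not scheduled at all earlier meetings of the round. By Lemma~\ref{lem:cover} it covers none of those, nor the present meeting, nor a meeting of a later round.

We now turn $g$ into marks. Let $\mathcal U$ be the family of unions of two classes, possibly equal, at a common time between $4$ and $h$. Put $Q=|\mathcal U|+1$. For each $V\in\mathcal U$, create $Q^{\rho-g(V)}$ chunks. A peer with label set $U$ holds them if and only if $U\not\subseteq V$. This translation commutes with unions, and it gives different chunk sets to different members of $\mathcal U$. For $U\in\mathcal U$, the number of missing chunks satisfies
\[
Q^{\rho-g(U)}\le\sum_{V\in\mathcal U,\;V\supseteq U}Q^{\rho-g(V)}<Q^{\rho-g(U)+1}.
\]
So a larger value of $g$ means a strictly larger mark. Delete any chunk that nobody holds, which changes no mark.

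Start the swarm from the state at time $4$. At each meeting the scheduled pair is acceptable and has a strictly larger mark than every other available pair. By the greedy argument at the start of this section, every stable configuration follows the schedule, up to permuting peers within classes. Every run thus lasts at least $h-4$ rounds. Finally $\rho\le nh$ and $Q\le n^2h$, so $k\le Q^{\rho+1}\le2^{n^2}$ for large $n$.
\end{Proof}

The chunks of this swarm fall into polynomially many bundles that always travel together. The theorem can therefore also be read as a statement about polynomially many resources of very unequal sizes.

\section{Future Work and Conclusions}

Each of our lower bounds has a restriction. Theorem~\ref{thm:lower} uses a small file and adversarial ties, while Theorem~\ref{thm:odd} holds for all ties and uses a very large file. We do not know whether a file of polynomial size can take polynomially many rounds when ties are broken by content, or at random. The exact dependence on $k$ in Theorem~\ref{thm:upper} is also open. So are the cases of larger quotas, sparse overlays and sessions of bounded length.

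We have shown that acyclicity, which makes each stable configuration easy to reach, does not make the resulting download fast. With arbitrary ties and $\sqrt n\le k\le n^{O(1)}$, the worst case is $\sqrt n$ rounds up to logarithmic factors, against $O(\log n)$ for a coordinator. Peers can keep their preferences and still finish in $\lceil\log n\rceil$ rounds, provided that they break ties by content and pad the swarm to a power of two.

\end{document}
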